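\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assump}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rems}[thm]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\divv}{div}
\DeclareMathOperator{\supp}{supp}

\title{Fermat Spectral Clustering: Large Exponents, Persistence,\\ and a Phase Transition in the Normalization}
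\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which clusters are found by spectral clustering with Fermat distances when the density is weighted heavily. The method has two parameters, the exponent $p$ of the path metric and the degree normalization $s$. For $n$ samples from a generic smooth positive density on a closed manifold, we show that the low eigenvalues of the graph Laplacian are given, on the exponential scale, by the persistence diagram of the log-density. As $p\to\infty$ there is a phase transition at an explicit value of $s$. Above it, the algorithm labels all but a vanishing fraction of the sample by the basins of attraction of the modes, merged according to persistence, whatever the shape of the clusters. Below it, one direction of the spectral embedding concentrates at the point where the density is smallest. The usual random walk normalization can fall on either side, while letting $s$ grow slowly succeeds for every such density. These results rest on metric and spectral convergence estimates that are uniform in $p$ and $s$. They hold for $p$ up to $\log n/\log\log n$ to first order, and this range is sharp: beyond it, every connected Fermat graph is almost complete.
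\end{abstract}

\section{Introduction}

Spectral methods cluster a point cloud using the low-frequency eigenvectors of a graph Laplacian \citep{vL07}. The partition they return reflects both the shape of the data and its density, and shape can prevail. A long cluster may be cut in the middle even when a density valley runs alongside it \citep{NG06}. One remedy is to build the graph from \emph{Fermat distances}, which charge a path through the data the sum of the $p$-th powers of its hops and so make dense regions cheap to cross \citep{HDH16,GJS22,LMM22}.

\citet{GLMM23} proved that, for fixed $p$, the random walk Laplacian of the Fermat graph converges spectrally to a weighted Laplace operator. Their clustering algorithm has a second parameter $s$, which sets the degree normalization. Their experiments and a diffusion heuristic suggest that large $p$ gives density-driven partitions that are insensitive to elongation. They note that large $p$ requires more samples, and they leave the role of $s$ as an open problem. Convergence at fixed parameters does not say which partition is returned, when it is a density clustering, or how large $p$ may be. This paper answers these questions in the regime of strong density weighting.

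Several earlier results concern clusters that are prescribed in advance. \citet{CFG24} show that given high-density sets are separated in the Fermat metric once $p$ is large, and discuss the growth of sampling noise with $p$. \citet{LMM20} analyze spectral clustering with $p=\infty$, after denoising, for low-dimensional clusters in ambient noise. \citet{HHOS22} study the continuum operators with fixed exponents, for densities that nearly vanish between clusters. In density-based clustering, on the other hand, the clusters are the basins of attraction of the modes \citep{Ch15}, and \citet{CGOS13} merge these basins according to topological persistence. \citet{CGS22} interpolate between spectral clustering and mean shift at the level of evolution equations, and \citet{Ha26} relates hierarchies built from diffusion distances to density level sets.

Our continuum analysis belongs to the theory of metastability. For the operator $-e^{-qU}\divv(e^{qU}\nabla)$ with $q\to\infty$, the small eigenvalues are classically determined by barrier heights \citep{FW12,HKS89,BGK05}, that is, by the persistence barcode of $U$ \citep{LNV20}. We use standard tools of this theory. A Fermat Laplacian has different exponents in its two weights, so its diffusion is exponentially slower in sparse regions than in dense ones. This difference causes the phase transition.

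\subsection{Summary of Contributions}

First, we prove metric and spectral convergence for Fermat graphs with explicit dependence on $p$ and $s$. The percolation estimates of \citet{HN01}, on which earlier convergence results rely, have constants that depend on $p$ in an unspecified way. We replace them by an estimate that is uniform in $p$, and show that the resulting range of exponents is optimal to first order.

Second, we compute the exponential order of each low eigenvalue of the sample Laplacian from the values of the density at its modes, its saddles, and its minimum.

Third, we identify the partition returned by the algorithm and the exact normalization needed to obtain it. Let $z$ be a mode of a density $\rho$ in dimension $m$, and let $\sigma$ be the saddle at which it merges with a higher mode. As $p\to\infty$, the mode is detected when
\begin{equation}\label{eq:intro}
s>1+\frac2m\cdot\frac{\log(\rho(\sigma)/\rho_{\min})}{\log(\rho(z)/\rho(\sigma))},
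\end{equation}
and is missed when the reverse inequality holds. The shapes of the clusters do not enter this condition, which confirms the expected robustness to elongation. The global minimum of the density does enter it. Thus a nearly empty region far from every cluster can defeat any fixed $s$.

\subsubsection{Outline of Paper}

Section \ref{sec:background} recalls the objects under study, and Section \ref{sec:main} states the results. Section \ref{sec:metric} proves the metric estimates, and Section \ref{sec:spectral} derives spectral convergence from them. Section \ref{sec:role} proves the results on eigenvalues and clusters. Section \ref{sec:conclusion} lists open questions. Two technical proofs are given in the appendices.

\section{Background}\label{sec:background}

Table \ref{tab:notation} collects the main symbols.

\begin{table}[ht]
\centering\small
\begin{tabular}{c|l}
\toprule
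\textsc{Notation} & \textsc{Definition}\\
\midrule
$\M$, $m$, $\dist$ & data manifold, its dimension, and geodesic distance\\
$\nu$, $\rho$, $U$ & data measure, its density, and $U=\log(\rho/\rho_{\min})\ge0$\\
$p$, $s$, $\epsilon$ & Fermat exponent, normalization, and kernel scale\\
$\alpha$, $j$, $q$ & $\alpha=2(p-1)/m$, \ $j=(s-1)p+1$, \ $q=j+\alpha$\\
$\mu_p$, $\omega_m$ & time constant and volume of the unit ball of $\R^m$\\
$r(x)$ & predicted radius of the graph neighborhood of $x$\\
$z_i$, $\sigma_i$ & modes and their merging saddles\\
\bottomrule
\end{tabular}
\caption{Main notation.}\label{tab:notation}
\end{table}

\subsection{Fermat Distances}

Given a locally finite subset $\X$ of Euclidean space, a path from $x$ to $y$ is a finite sequence $x=v_0,v_1,\dots,v_k=y$ whose interior vertices lie in $\X$. Its \emph{cost} is $\sum_i\|v_i-v_{i-1}\|^p$. The infimum of the costs is $\ell_p^p(x,y,\X)$, and $\ell_p$ is the discrete Fermat distance. For a Poisson process $\Pc$ of unit intensity on $\R^m$ we write $T(x,y)=\ell_p^p(x,y,\Pc)$. There is a constant $\mu_p\in(0,\infty)$ such that $T(0,y)/\|y\|\to\mu_p$ in probability as $\|y\|\to\infty$ \citep{HN01,HDH16}.

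\subsection{Discrete and Continuum Laplace Operators}

Let $\X_n=\{x_1,\dots,x_n\}$. Following Algorithm 1 of \citet{GLMM23} with the indicator kernel, set
\[
A_{ik}=\one\{\ell_p(x_i,x_k,\X_n)\le\epsilon\},\qquad a_i=\sum_kA_{ik},\qquad W_{ik}=A_{ik}(a_ia_k)^{s/2-1}.
\]
We call $A$ the \emph{Fermat graph}. With $D_i=\sum_kW_{ik}$, its Laplacian is
\[
(L_{p,s}u)_i=D_i^{-1}\sum_kW_{ik}(u_i-u_k).
\]
Eigenvalues are listed as $0=\lambda_1\le\lambda_2\le\cdots$, and $V_K^n$ is the span of the first $K$ eigenvectors.

\emph{Fermat spectral clustering} with $K$ clusters takes a basis of $V^n_K$ that is orthonormal for the empirical measure, maps each $x_i$ to the vector $y_i\in\R^K$ of its values, and applies $K$-means. Any $K$-means solution within a fixed factor of the optimum is allowed. For $K=2$ this is the same as applying $2$-means to the second eigenvector.

The corresponding continuum operator is
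\[
\Delta_{s,p}=-\rho^{-j}\divv(\rho^q\nabla),\qquad j=(s-1)p+1,\quad q=j+\alpha,\quad \alpha=\frac{2(p-1)}m.
\]
It is convenient to put $U=\log(\rho/\rho_{\min})$ and $\Hc=\rho_{\min}^{-\alpha}\Delta_{s,p}=-e^{-jU}\divv(e^{qU}\nabla)$. This is the self-adjoint operator associated with
\[
\En(f)=\int_\M|\nabla f|^2e^{qU},\qquad \|f\|_j^2=\int_\M f^2e^{jU}.
\]
Integrals are taken against the volume measure unless another measure is shown.

\section{Set-up and Main Results}\label{sec:main}

\subsection{Notation and Assumptions}

Throughout, $\M$ is a smooth, compact, connected submanifold of Euclidean space, without boundary and of dimension $m\ge2$. The points $x_i$ are i.i.d.\ from a measure $\nu$ with smooth positive density $\rho$, and $p\ge2$. Constants $C,c>0$ may change from line to line and never depend on $n,p,s,\epsilon$. Define
\[
h=n^{\frac{p-1}m}\epsilon^p,\qquad r(x)=\frac h{\mu_p}\rho(x)^{\frac{p-1}m},\qquad
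\delta=\Big(\frac{\log n}{n\epsilon^m}\Big)^{\frac p{2m}}\sqrt{\log n}+h,\qquad \beta=p(1+|s|).
\]
Here $h$ is the bandwidth used by \citet{GLMM23}. We write $r_{\min},r_{\max}$ for the extremes of $r$. A sequence of parameters $(p_n,s_n,\epsilon_n)$ is \emph{admissible} if $\delta^{1/\beta}\to0$. For bounded $s$ this means exactly
\begin{equation}\label{eq:window}
(\log n)^{1+m/p}\ll n\epsilon^m\ll n^{1/p}.
\end{equation}
The results on clusters use two further assumptions.

\begin{assump}[Strong density weighting]\label{as:strong}
The parameters are admissible, $q\to+\infty$, and $j/q\to\theta$ for some $\theta\in(-\infty,1]$.
\end{assump}

There are two main cases. If $s>1-2/m$ is fixed and $p\to\infty$, then $\theta=(s-1)/(s-1+2/m)$. If $s\to\infty$, with $p$ fixed or not, then $\theta=1$.

\begin{assump}[Generic density]\label{as:morse}
The function $U$ is Morse and has distinct critical values. The two ascending gradient trajectories from each saddle of index $m-1$ converge to local maxima.
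\end{assump}

The second condition holds whenever the gradient flow is Morse--Smale. List the local maxima, or \emph{modes}, as $z_1,\dots,z_N$, with heights $b_i=U(z_i)$ in decreasing order. The \emph{basin} of a mode is the set of points carried to it by the flow of $\nabla U$. The basins are open and cover $\M$ up to a null set.

For $i\ge2$, let $d_i$ be the largest $t$ such that a curve in $\{U\ge t\}$ joins $z_i$ to a higher mode. The pairs $(b_i,d_i)$ are the finite points of the zero-dimensional persistence diagram of $U$. Let $\Cc_i$ be the component of $\{U>d_i\}$ that contains $z_i$. By Morse theory, $\Cc_i$ merges with another component at a saddle $\sigma_i$ of index $m-1$, and $0<d_i=U(\sigma_i)<b_i$. One ascending trajectory from $\sigma_i$ ends at a mode in $\Cc_i$, and the other ends at a mode outside $\Cc_i$. We regard $\sigma_i$ as an edge between these two modes. Adding the edges in decreasing order of $d_i$ reproduces the mergers of the superlevel sets, so they form a spanning tree on the modes.

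Give the edge $\sigma_i$ the score
\[
E_i=d_i-\theta b_i .
\]
Let $E_{(2)}\le\dots\le E_{(N)}$ be the ordered scores, with $E_{(k)}=+\infty$ for $k>N$. If $E_{(K)}<E_{(K+1)}$, delete the $K-1$ edges of lowest score. This splits the modes into $K$ groups, and we let $\Bc_1,\dots,\Bc_K$ be the corresponding unions of basins. For $K=N$ this is the mean shift partition. For $\theta=1$ it is the population form of the merging rule of \citet{CGOS13}, applied to $\log\rho$.

\subsection{Statements of Main Results}

The first three theorems need neither of the two assumptions above.

\begin{thm}[Metric Approximation, Uniformly in $p$]\label{thm:metric}
There is $C=C(\M,\rho)$ such that, if $n\ge C$ and $C^p\delta\le1$, then with probability at least $1-Cn^{-2}$, for all $i,k$,
\[
\dist(x_i,x_k)\le(1-C^p\delta)r(x_i)\ \Longrightarrow\ A_{ik}=1\ \Longrightarrow\ \dist(x_i,x_k)\le(1+C^p\delta)r(x_i).
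\]
\end{thm}

\begin{thm}[Spectral Convergence, Uniformly in $p$ and $s$]\label{thm:spectral}
For each $k\ge2$ there is $C=C(\M,\rho,k)$ such that, if $n\ge C$ and $C^\beta\delta\le1$, then with probability at least $1-Cn^{-2}$,
\[
\left|\frac{2(m+2)\mu_p^2}{h^2}\cdot\frac{\lambda_k(L_{p,s})}{\lambda_k(\Delta_{s,p})}-1\right|\le C^\beta\delta .
\]
\end{thm}

\begin{thm}[The Largest Usable Exponent]\label{thm:sharp}
Fix $c>0$. If $p_n\le(1-c)\log n/\log\log n$, there are scales $\epsilon_n$ satisfying \eqref{eq:window}. If $p_n\ge(1+c)\log n/\log\log n$, then with probability tending to one, for every $\epsilon>0$ the Fermat graph is either disconnected or contains all but $o(n^2)$ of the possible edges.
\end{thm}

The next two theorems describe the output of the algorithm.

\begin{thm}[Eigenvalues and Persistence]\label{thm:eig}
Under Assumptions \ref{as:strong} and \ref{as:morse}, almost surely, for every $k\ge2$,
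\[
\frac1q\log\frac{\lambda_k(L_{p,s})}{r_{\min}^2}\longrightarrow\min\{E_{(k)},0\}.
\]
\end{thm}

\begin{thm}[Clusters and Localization]\label{thm:clusters}
Let Assumptions \ref{as:strong} and \ref{as:morse} hold, and let $K\ge2$. The following hold almost surely.
\begin{enumerate}
\item[(a)] Suppose $E_{(K)}<\min\{E_{(K+1)},0\}$. Then, up to a permutation of the labels, Fermat spectral clustering with $K$ clusters assigns all but $o(n)$ sample points to the set $\Bc_l$ that contains them.
\item[(b)] Suppose $E_{(K)}>0$ and $\theta<1$, and let $O$ be any neighborhood of the minimizer of $\rho$. Then there is $c>0$ such that, for large $n$, some nonzero $u\in V_K^n$ satisfies
\[
\sum_{x_i\notin O}u_i^2\le e^{-cq}\sum_{i}u_i^2 .
\]
\end{enumerate}
\end{thm}

When $O$ is small, the vector in (b) is nearly orthogonal to the indicator of every set that holds a fixed fraction of the sample. For $K=2$ it is the second eigenvector, up to scaling and an additive constant.

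\begin{cor}[Role of the Normalization]\label{cor:s}
Let Assumption \ref{as:morse} hold and let $2\le K\le N$. Let $s_{(2)}\le\dots\le s_{(N)}$ be the ordered values of $1+\frac2m\,\frac{d_i}{b_i-d_i}$.
\begin{enumerate}
\item[(i)] Fix $s>1-2/m$, and let $p\to\infty$ with \eqref{eq:window}. If $s<s_{(K)}$, conclusion (b) holds. If $s>s_{(K)}$, conclusion (a) holds, except possibly at the finitely many $s$ for which $E_{(K)}=E_{(K+1)}$.
\item[(ii)] Take $p=2$, $n\epsilon^m=n^{1/3}$, and $s\to\infty$ with $s=o(\log n)$. Then conclusion (a) holds with $\theta=1$, provided $E_{(K)}\ne E_{(K+1)}$.
\end{enumerate}
\end{cor}

\begin{proof}
In (i), $E_i$ has the sign of $\frac2md_i-(s-1)(b_i-d_i)$. Ties occur for finitely many $s$ because the $b_i$ are distinct. In (ii), $\delta\le n^{-c}$ and $\beta=o(\log n)$, so the parameters are admissible, and $E_i=d_i-b_i<0$ for all $i$.
\end{proof}

\begin{rems}
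For the random walk Laplacian, $s=2$, condition \eqref{eq:intro} reads $\rho(\sigma)^{m+2}<\rho(z)^m\rho_{\min}^2$. In dimension two, the density at the saddle must be less than the geometric mean of its values at the mode and at the global minimum. This holds when the valley between the clusters is about as empty as any part of $\M$. It fails for two overlapping bumps on a sufficiently faint background.
\end{rems}

\begin{rems}
For $\theta$ slightly below $1$, the negative limits in Theorem \ref{thm:eig} are the affine functions $d_i-\theta b_i$. Varying $s$ therefore recovers every pair $(b_i,d_i)$ from the limiting spectra. The unknown factor $r_{\min}^2$ can be replaced by $\lambda_k(L_{p,s})$ for any fixed $k>N$.
\end{rems}

\section{Fermat Distances with Large Exponent}\label{sec:metric}

\subsection{A Percolation Estimate}

The probabilistic input is the following proposition, proved in Appendix \ref{app:perc}.

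\begin{prop}\label{prop:perc}
There is $C=C(m)$ such that the following hold for $n\ge C$ and $2\le p\le\log n/\log\log n$. First, $C^{-p}\le\mu_p\le(C\log n)^{(p-1)/m}$. Second, with probability at least $1-n^{-4}$,
\[
\Big|\sqrt{T(0,y)}-\sqrt{\mu_p\|y\|}\Big|\le(C\log n)^{\frac p{2m}}\sqrt{\log n}\qquad\text{for all }\|y\|\le n.
\]
\end{prop}

The quantity $(C\log n)^{p/m}$ is the cost of one hop across the largest hole in the process. It enters the error only through its square root, and this gives the sharp constant in Theorem \ref{thm:sharp}.

\subsection{Discrete-to-Continuum Approximation}

\begin{proof}[Proof of Theorem \ref{thm:metric}]
Put $\Lambda=n\epsilon^m$, so that $h=n^{-1/m}\Lambda^{p/m}$. Since $\delta\le1$, we have $\Lambda\ge\log n$ and $\log n\le\Lambda^{p/m}\le n^{1/m}$. Hence $p\le\log n/\log\log n$, and Proposition \ref{prop:perc} applies. Its lower bound on $\mu_p$ gives $r_{\max}\le C^ph$. Its upper bound gives
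\[
\frac{\epsilon}{r_{\min}}\le C^p\Big(\frac{\log n}\Lambda\Big)^{\frac{p-1}m},\qquad
\frac{n^{-1/m}\log n}{r_{\min}}\le C^p\Big(\frac{\log n}\Lambda\Big)^{\frac pm}\log n .
\]
Since also $p-1\ge p/2$ and $h\ge n^{-1/2}\log n$, we obtain
\begin{equation}\label{eq:scales}
r_{\max}+\sqrt{\frac{\log n}n}+\frac{\epsilon+n^{-1/m}\log n}{r_{\min}}\le C^p\delta .
\end{equation}
By enlarging the constant in the statement, we may assume that each quantity $C^p\delta$ in this proof is smaller than any prescribed constant.

Condition on $x_i=x$, write $r=r(x)$, and use normal coordinates on $B(x,3r)$. In these coordinates the density is $(1+O(r))\rho(x)$, and ambient distances are Euclidean distances times $1+O(r)$. With probability $1-O(n^{-4})$, the other $n-1$ points can be placed between Poisson processes of intensities $(1\pm C\sqrt{\log n/n})n\rho$. Thinning the smaller process and adding points to the larger, we obtain homogeneous Poisson processes $\Pc_\pm$ on $\R^m$ with
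\[
\Pc_-\subset\X_n\setminus\{x\}\subset\Pc_+\qquad\text{inside }B(x,3r).
\]
Their intensities are $(1\pm\zeta)n\rho(x)$, where $\zeta=C(r+\sqrt{\log n/n})$. Let $T_\pm$ be their passage times.

At intensity $\lambda$, the passage times are distributed as $\lambda^{-p/m}T(0,\lambda^{1/m}y)$. By the definition of $r$ we have $\mu_p(n\rho(x))^{-(p-1)/m}r=\epsilon^p$. Proposition \ref{prop:perc} and \eqref{eq:scales} therefore give, with probability $1-O(n^{-4})$,
\begin{equation}\label{eq:Tpm}
\Big|\frac{T_\pm(0,y)}{\epsilon^p}-\frac{\|y\|}r\Big|\le\gamma:=C^p\delta\qquad\text{for all }\|y\|\le3r .
\end{equation}
We take $C$ so large that passing to or from the coordinates changes the cost of a path by a factor of at most $1+\gamma$.

A path of cost at most $\epsilon^p$ has hops of length at most $\epsilon$, which is much smaller than $r$. Suppose such a sample path from $x$ leaves the closed ball of radius $(1+2\gamma)r$. Its first vertex $y$ outside that ball lies in $B(x,3r)$ and has $T_+(0,y)\le(1+\gamma)\epsilon^p$. This contradicts \eqref{eq:Tpm} and proves the second implication.

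Now let $x_k$ have coordinates $y$ with $\|y\|\le(1-2\gamma)r$. Then $T_-(0,y)\le(1-\gamma)\epsilon^p$. By the same first-exit argument, a minimizing path for $T_-$ stays in $B(0,2r)$. It is thus a sample path, and its ambient cost is at most $(1-\gamma^2)\epsilon^p$. This proves the first implication. A union bound over $i$ completes the proof.
\end{proof}

\subsection{Sharpness of the Range of Exponents}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
In the first case, the ratio of the two sides of \eqref{eq:window} is $(n/(\log n)^{p+m})^{1/p}$. For large $n$ this is at least $n^{c/(2p)}$, which tends to infinity.

For the second case, let $\epsilon_0=(c_0\log n/n)^{1/m}$. Take disjoint geodesic balls of radius $3\epsilon_0$, whose number is of order $n/\log n$. With probability at least $n^{-Cc_0}$, a given ball contains exactly one sample point and that point is within $\epsilon_0$ of the center. For two balls, the multinomial formula bounds the joint probability by $1+o(1)$ times the product. If $c_0$ is small, the second moment method shows that one of these events occurs with probability tending to one. The Fermat graph then has an isolated vertex for every $\epsilon\le\epsilon_0$.

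By monotonicity in $\epsilon$ and Markov's inequality, it remains to show that $\Prob(\ell_p(x_1,x_2,\X_n)\le\epsilon_0)\to1$. By dominated convergence we may condition on $x_1\ne x_2$ and let constants depend on them. Choose coordinates on a neighborhood of an arc from $x_1$ to $x_2$ in which the arc is the segment from $0$ to $e_1$. Put $J=\lceil(n/\log\log n)^{1/m}\rceil$. Consider the cubes of side $1/J$ centered at $(a,b,0,\dots,0)/J$, for integers $0\le a\le J$ and $0\le b\le\log n$. Any $k$ given cubes are all empty of the remaining points with probability at most $\pi_n^k$, where $\pi_n=e^{-c'\log\log n}\to0$.

Suppose no nearest-neighbor path of occupied cubes joins the corners $(0,0)$ and $(J,0)$. By planar duality, a path of empty cubes, with diagonal steps allowed, joins the bottom side of the rectangle to one of the other three sides. If this path has $k$ cubes, then either it starts within distance $k$ of one of the two corners, or $k\ge\log n$. This has probability at most
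\[
C\sum_{k\ge1}k(8\pi_n)^k+CJ\sum_{k\ge\log n}(8\pi_n)^k\longrightarrow0 .
\]
Otherwise $x_1$ and $x_2$ are joined by at most $CJ\log n$ hops of length at most $C/J$, and so
\[
\ell_p(x_1,x_2,\X_n)\le\frac CJ(CJ\log n)^{1/p}\le C\Big(\frac{(\log n)^{1/(1+c)+o(1)}}n\Big)^{1/m}\ll\epsilon_0 .\qedhere
\]
\end{proof}

\section{Continuum Limits of Graph Laplace Operators}\label{sec:spectral}

We use the discretization and interpolation method of \citet{BIK14} and \citet{GGHS20}. Our weights vary exponentially in $\beta$, so we give the estimates in full. In this section $\xi$ denotes a quantity $C^\beta\delta$, with $C$ changing from line to line. As before, we may assume that $\xi$ is small. Since $|j|,|q|\le2\beta$, all the weights that occur lie between $C^{-\beta}$ and $C^\beta$.

By Theorem 2 of \citet{GGHS20}, with probability $1-O(n^{-2})$ there is a map $\Psi:\M\to\X_n$ with
\[
\nu(\Psi^{-1}(x_i))=1/n,\qquad \sup_x\dist(x,\Psi x)\le Cn^{-1/m}\log n .
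\]
We work on the event that $\Psi$ exists and the conclusion of Theorem \ref{thm:metric} holds. For $u:\X_n\to\R$ write $\bar u=u\circ\Psi$.

\subsection{Degrees and Dirichlet Energies}

Put $\bar a=n\omega_m\rho_{\min}r_{\min}^m$ and $Z=n\rho_{\min}\bar a^{s-1}$, and define
\[
\|u\|_n^2=\frac1Z\sum_iD_iu_i^2,\qquad \En_n(u)=\frac{m+2}{Zr_{\min}^2}\sum_{i,k}W_{ik}(u_i-u_k)^2 .
\]
The eigenvalues of this pair of forms are $\hat\lambda_k=2(m+2)r_{\min}^{-2}\lambda_k(L_{p,s})$.

\begin{lem}\label{lem:maps}
We have $\|u\|_n=(1\pm\xi)\|\bar u\|_j$. There are linear maps $P:H^1(\M)\to\R^n$ and $I:\R^n\to H^1(\M)$ such that
\begin{align*}
\En_n(Pf)&\le(1+\xi)\En(f),&\|\overline{Pf}-f\|_j&\le\xi\,\En(f)^{1/2},\\
\En(Iu)&\le(1+\xi)\En_n(u),&\|Iu-\bar u\|_j&\le\xi\,\En_n(u)^{1/2}.
\end{align*}
\end{lem}

\begin{proof}
\emph{Weights.} On a ball of radius $Cr_{\max}$, the function $r$ and all powers $\rho^t$ with $|t|\le C\beta$ are constant up to a factor $1\pm\xi$. Theorem \ref{thm:metric} and \eqref{eq:scales} therefore give numbers $t_\pm=1\pm\xi$ with
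\[
\one\{\dist(x,y)\le t_-r(x)\}\le A(\Psi x,\Psi y)\le\one\{\dist(x,y)\le t_+r(x)\}.
\]
Integrating against $n\,d\nu(y)$ gives $a(\Psi x)=(1\pm\xi)n\omega_m\rho(x)r(x)^m=(1\pm\xi)\bar ae^{pU(x)}$. Hence
\[
W(\Psi x,\Psi y)=(1\pm\xi)\big(\bar ae^{pU(x)}\big)^{s-2}A(\Psi x,\Psi y),\qquad D(\Psi x)=(1\pm\xi)\big(\bar ae^{pU(x)}\big)^{s-1}.
\]
The second formula proves the claim about norms. For $t\in[1/2,2]$ define
\[
\Gamma_tf(x)=\frac{m+2}{\omega_m(tr(x))^{m+2}}\int_{B(x,tr(x))}(f(y)-f(x))^2\,dy .
\]
Since $r^2=r_{\min}^2e^{\alpha U}$, the formula for $W$ shows that the quantity
\[
\widetilde\En(f)=\frac{(m+2)n^2}{Zr_{\min}^2}\iint W(\Psi x,\Psi y)(f(x)-f(y))^2\,d\nu(x)\,d\nu(y)
\]
satisfies
\begin{equation}\label{eq:sandwich}
(1-\xi)\int e^{qU}\,\Gamma_{t_-}f\le\widetilde\En(f)\le(1+\xi)\int e^{qU}\,\Gamma_{t_+}f .
\end{equation}
Note that $\widetilde\En(\bar u)=\En_n(u)$.

\emph{Discretization.} Let $\Phi_\tau$ be the geodesic flow on the tangent bundle. For smooth $f$,
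\[
(f(\exp_xv)-f(x))^2\le\int_0^1df(\Phi_\tau(x,v))^2\,d\tau .
\]
The flow preserves $|v|$ and the Liouville measure, and for $|v|\le2r(x)$ it changes $r$ and $e^{qU}$ by a factor $1\pm\xi$. Also $\int_{|v|\le R}\langle\nabla f,v\rangle^2dv=\omega_mR^{m+2}|\nabla f|^2/(m+2)$. Changing variables by $\Phi_\tau$ gives
\begin{equation}\label{eq:nonlocal}
\int e^{qU}\,\Gamma_tf\le(1+\xi)\En(f),
\end{equation}
and this extends to $H^1(\M)$ by density. Let $Pf(x_i)$ be the $\nu$-average of $f$ over the cell $\Psi^{-1}(x_i)$. Jensen's inequality gives $\En_n(Pf)\le\widetilde\En(f)$, so the energy bound follows from \eqref{eq:sandwich} and \eqref{eq:nonlocal}. If $x,y$ lie in one cell, then averaging over a third point in $B(x,r(x)/2)$ gives
\[
(f(x)-f(y))^2\le Cr_{\max}^2\big(\Gamma_1f(x)+\Gamma_1f(y)\big).
\]
Averaging over $y$ in the cell, integrating in $x$, and using \eqref{eq:nonlocal} gives the bound on $\overline{Pf}-f$.

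\emph{Interpolation.} Put $R=t_-r(x)$, $k(x,y)=(R^2-\dist(x,y)^2)_+$, and
\[
Iu(x)=\frac1{k_0(x)}\int k(x,y)\bar u(y)\,dy,\qquad k_0(x)=\int k(x,y)\,dy=(1\pm\xi)\frac{2\omega_mR^{m+2}}{m+2}.
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:close}
|Iu-\bar u|^2\le CR^2\,\Gamma_{t_-}\bar u .
\end{equation}
On $B(x,R)$ we have $\nabla_xk=2(\exp_x^{-1}y+R\nabla R)$, with $|\nabla R|\le\xi$. In particular $|\nabla k_0|\le\xi R^{m+1}$. Now
\[
\nabla Iu(x)=\frac1{k_0}\int\nabla_xk(x,y)\,(\bar u(y)-\bar u(x))\,dy+\frac{\nabla k_0}{k_0}\,(\bar u(x)-Iu(x)).
\]
Pair the first term with a unit vector and apply Cauchy--Schwarz, and bound the second term by \eqref{eq:close}. This gives $|\nabla Iu|^2\le(1+\xi)\Gamma_{t_-}\bar u$. Both claims about $I$ now follow from \eqref{eq:sandwich}.
\end{proof}

\subsection{Convergence of Eigenvalues and Eigenspaces}

From now on $\lambda_k=\lambda_k(\Hc)$, and $V_K$ is the span of the first $K$ eigenfunctions of $\Hc$. Let $\Pi$ be the projection onto $V_K$ that is orthogonal for $\|\cdot\|_j$. Comparison with the Laplace--Beltrami operator gives $C^{-\beta}\le\lambda_k\le C^\beta$ for each fixed $k\ge2$.

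\begin{proof}[Proof of Theorem \ref{thm:spectral}]
By Lemma \ref{lem:maps}, $\|Pf\|_n\ge(1-\xi)\|f\|_j$ on $V_k$, so the min-max principle gives $\hat\lambda_k\le(1+\xi)\lambda_k$. It follows that $\|Iu\|_j=(1\pm\xi)\|u\|_n$ on $V^n_k$, and min-max gives $\lambda_k\le(1+\xi)\hat\lambda_k$. Finally, $r_{\min}^2\lambda_k=(h/\mu_p)^2\lambda_k(\Delta_{s,p})$.
\end{proof}

\begin{lem}\label{lem:spaces}
If $\lambda_{K+1}\ge2\lambda_K$, then $\|\bar u-\Pi\bar u\|_{L^2(\nu)}^2\le\xi\|\bar u\|_{L^2(\nu)}^2$ for all $u\in V_K^n$.
\end{lem}

\begin{proof}
Apply $I$ to the first $K$ eigenvectors, normalized in $\|\cdot\|_n$. The images have Gram matrix within $\xi$ of the identity, and energies at most $\lambda_k+\xi$. Orthonormalizing them gives $f_1,\dots,f_K$ with $\sum_k\En(f_k)\le\sum_{k\le K}\lambda_k+\xi$.

Let $w_l$ be the sum of the squares of their coefficients on the $l$-th eigenfunction of $\Hc$. Then $0\le w_l\le1$ and $\sum_lw_l=K$, so
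\[
\sum_k\En(f_k)=\sum_lw_l\lambda_l\ge\sum_{l\le K}\lambda_l+(\lambda_{K+1}-\lambda_K)\sum_{l>K}w_l .
\]
The gap is at least $C^{-\beta}$, hence $\sum_k\|f_k-\Pi f_k\|_j^2\le\xi$. Together with the bound on $Iu-\bar u$, this proves the claim for $\|\cdot\|_j$. Changing the norm costs a factor $C^\beta$.
\end{proof}

\section{The Role of $p$ and $s$}\label{sec:role}

Assumptions \ref{as:strong} and \ref{as:morse} are now in force. By the Borel--Cantelli lemma, the event of Section \ref{sec:spectral} holds almost surely for all large $n$. Admissibility gives $\xi=o(e^{-Cq})$ for every constant $C$. The sampling error is thus smaller than all the exponential scales below.

\subsection{Eigenvalues}

For small $\eta>0$, let $[f]_x$ be the average of $f$ over $B(x,\eta)$. Suppose that $x$ and $y$ are joined by a curve in $\{U\ge t\}$. Apply the Poincar\'e inequality on a finite chain of overlapping balls of radius $\eta$ centered on the curve. On these balls $U\ge t-C\eta$. Hence, for all large $n$ and all $f\in H^1(\M)$,
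\begin{equation}\label{eq:chain}
([f]_x-[f]_y)^2+\int_{B(x,\eta)}(f-[f]_y)^2\le e^{-qt+Cq\eta}\,\En(f).
\end{equation}
Here $C$ depends only on $U$. Factors that depend on the curve and on $\eta$ have been absorbed, since $q\to\infty$.

\begin{lem}\label{lem:poincare}
Let $1\in S\subset\{1,\dots,N\}$, and let $\eta$ be small. There are $|S|$ linear functionals on $H^1(\M)$, depending only on $S$ and $\eta$, with the following property. For fixed $\vartheta\in[0,1]$ and $t\ge0$, and for large $n$, every $f$ in their common kernel satisfies
\[
\int_{\{U\ge t\}}f^2e^{q\vartheta U}\le e^{Cq\eta}\Big(e^{-q(1-\vartheta)t}+\sum_{i\notin S}e^{-q(d_i-\vartheta b_i)}\Big)\En(f),
\]
where $C$ does not depend on $\eta$.
\end{lem}

\begin{proof}
For $i\ge2$ choose $i'<i$ such that $z_{i'}$ is joined to $z_i$ in $\{U\ge d_i\}$. Impose the conditions $[f]_{z_1}=0$ and $[f]_{z_i}=[f]_{z_{i'}}$ for $i\in S\setminus\{1\}$. Heights increase along the sequence $l,l',l'',\dots,1$. Summing \eqref{eq:chain} along it gives, for every mode $z_l$,
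\[
[f]_{z_l}^2\,e^{q\vartheta b_l}\le e^{Cq\eta}\sum_{i\notin S}e^{-q(d_i-\vartheta b_i)}\,\En(f).
\]
Cover $\{U\ge t\}$ by finitely many balls $B(x,\eta)$ whose centers lie in basins and have $U(x)\ge t-C\eta$. The flow line from such an $x$ reaches a mode $z_l$ within $\{U\ge U(x)\}$. By \eqref{eq:chain},
\[
\int_{B(x,\eta)}f^2e^{q\vartheta U}\le e^{Cq\eta}\Big(e^{-q(1-\vartheta)U(x)}\En(f)+[f]_{z_l}^2\,e^{q\vartheta b_l}\Big).
\]
Summing over the balls proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eig}]
By Theorem \ref{thm:spectral} it suffices to show that $q^{-1}\log\lambda_k\to\min\{E_{(k)},0\}$.

\emph{Lower bound.} Suppose $\theta>0$. Let $S$ consist of $1$ and the $\min\{k-2,N-1\}$ indices of lowest score. Lemma \ref{lem:poincare}, with $\vartheta=\theta$ and $t=0$, gives
\[
\|f\|_j^2\le e^{Cq\eta-q\min\{E_{(k)},0\}}\,\En(f)
\]
on a subspace of codimension at most $k-1$. If $\theta\le0$, then all scores are positive and $e^{jU}\le e^{o(q)}$, so the same bound follows with $\vartheta=0$ and $S=\{1\}$. Apply min-max and let $\eta\to0$.

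\emph{Upper bound.} Take $k$ bumps on disjoint balls of radius $1/q$, within distance $C/q$ of the minimizer of $U$. Both weights are of order one on these balls, so
\begin{equation}\label{eq:floor}
\lambda_k\le Cq^2 .
\end{equation}
It remains to treat the case $E_{(k)}<0$, in which $\theta>0$. Define
\begin{equation}\label{eq:test}
f_1=1,\qquad f_i=\one_{\Cc_i}\min\{1,q(U-d_i)\}\quad(i\ge2).
\end{equation}
Then $\En(f_i)\le Cq^2e^{qd_i}$ for $i\ge2$. Let $S$ consist of $1$ and the $k-1$ indices of lowest score, and let $f=\sum_{i\in S}c_if_i$. For large $n$, each $f_i$ is identically $0$ or identically $1$ on each ball $B(z_l,1/q)$. Moreover $f_i(z_i)=1$, and $f_i(z_l)=0$ for $l<i$. Solving this triangular system gives $|c_i|\le C\max_{l\le i}|f(z_l)|$. Since $\|f\|_j^2\ge cq^{-m}f(z_l)^2e^{jb_l}$, we get $c_i^2e^{jb_i}\le Cq^m\|f\|_j^2$. Therefore
\[
\En(f)\le Cq^{m+2}\max_{i\in S\setminus\{1\}}e^{qd_i-jb_i}\,\|f\|_j^2=e^{qE_{(k)}+o(q)}\|f\|_j^2
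\]
on a space of dimension $k$.
\end{proof}

\subsection{Localization Below the Threshold}

\begin{proof}[Proof of Theorem \ref{thm:clusters}(b)]
Choose $t>0$ smaller than every $d_i$ and such that $\{U<2t\}\subset O$. Let $S=\{1\}\cup\{i:E_i\le0\}$, so that $|S|\le K-1$, and fix a small $\eta$. There is a nonzero $u\in V_K^n$ such that $f=Iu$ lies in the kernel of the functionals of Lemma \ref{lem:poincare}. Normalize it by $\|f\|_j=1$. Then $\En(f)\le Cq^2$, by Section \ref{sec:spectral} and \eqref{eq:floor}. The lemma with $\vartheta=0$ gives
\[
\int_{\{U\ge t\}}f^2\le e^{-qt+Cq\eta}.
\]
We claim that $\int f^2\ge\frac12e^{-qt/2}$ for large $n$. If $\theta\le0$, this follows from $e^{jU}\le e^{o(q)}$. If $0<\theta<1$, apply the lemma with $\vartheta=\theta$ at level $t/2$. For small $\eta$ it gives $\int_{\{U\ge t/2\}}f^2e^{jU}\to0$. The claim follows, because $e^{jU}\le e^{qt/2}$ on the complementary set.

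Thus, for small $\eta$, at most a fraction $e^{-qt/4}$ of $\int f^2$ comes from $\{U\ge t\}$. We have $\|\bar u-f\|_{L^2(\nu)}\le\xi$, and the cell $\Psi^{-1}(x_i)$ lies in $\{U\ge t\}$ whenever $x_i\notin O$. This proves the theorem.
\end{proof}

\subsection{Recovery of Clusters Above the Threshold}

The norm $\|\cdot\|_j$ is concentrated near the modes, where only a vanishing fraction of the sample lies. To label typical points we need pointwise control of the eigenfunctions. The following lemma, proved in Appendix \ref{app:harmonic}, provides it.

\begin{lem}\label{lem:harmonic}
Let $\theta>0$ and $E<0$. Let $g=g^{(n)}$ be smooth functions with $0\le g\le1$ and $|\Hc g|\le e^{qE}$.
\begin{enumerate}
\item[(a)] For each mode $z$ and each compact subset $F$ of its basin, there is $c>0$ such that $\sup_F|g-g(z)|\le e^{-cq}$ for large $n$.
\item[(b)] If $E_i>E$ and $z',z''$ are the ends of the edge $\sigma_i$, then $g(z')-g(z'')\to0$.
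\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:clusters}(a)]
The hypothesis forces $\theta>0$. Choose $E$ with $E_{(K)}<E<\min\{E_{(K+1)},0\}$, and put
\[
S=\{1\}\cup\{i:E_i<E\},\qquad\tau=e^{-qE},\qquad G=(1+\tau\Hc)^{-1}e^{-\tau\Hc}.
\]
Then $|S|=K$. For $i\in S$, let $O_i$ be a small fixed ball around $z_i$, and set $g_i=G\one_{O_i}$.

\emph{Step 1: the $g_i$ are nearly in $V_K$ and nearly constant on each $\Bc_l$.} Both factors of $G$ preserve positivity and constants. Hence $g_i\ge0$, $\sum_ig_i\le1$, and
\[
\tau\Hc g_i=e^{-\tau\Hc}\one_{O_i}-g_i\in[-1,1].
\]
By Lemma \ref{lem:harmonic}, $g_i(x)-g_i(y)\to0$ whenever $x$ and $y$ lie in the same $\Bc_l$. The proof of Theorem \ref{thm:eig} gives $\tau\lambda_{K+1}\ge e^{cq}$, so
\[
\|g_i-\Pi g_i\|_{L^2(\nu)}\le C\|g_i-\Pi g_i\|_j\le e^{Cq}e^{-\tau\lambda_{K+1}}\longrightarrow0 .
\]

\emph{Step 2: the $g_i$ converge to indicators.} As an operator, $1-G$ is nonnegative and is bounded above by both $1$ and $2\tau\Hc$. With $f_i$ as in \eqref{eq:test}, this gives
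\[
\int_{O_i}(1-g_i)e^{jU}=\langle\one_{O_i},(1-G)\one_{O_i}\rangle_j\le4\tau\En(f_i)+2\|f_i-\one_{O_i}\|_j^2\le e^{jb_i-cq}.
\]
For the first term we used $E_i<E$, or $\En(f_1)=0$ when $i=1$. For the second we used that $z_i$ is the unique maximizer of $U$ on the support of $f_i$. Since $\int_{O_i}e^{jU}\ge cq^{-m}e^{jb_i}$, Lemma \ref{lem:harmonic}(a) gives $g_i(z_i)\to1$. Because $\sum_ig_i\le1$, also $g_i(z_l)\to0$ for $l\in S\setminus\{i\}$.

By Step 1, the $K$ modes indexed by $S$ must therefore lie in different sets $\Bc_l$, one in each. Hence $g_i$ converges almost everywhere, and in $L^2(\nu)$, to the indicator of the set containing $z_i$. It follows that $V_K$ converges in $L^2(\nu)$ to the span of the $\one_{\Bc_l}$. Since $\lambda_{K+1}/\lambda_K\to\infty$, Lemma \ref{lem:spaces} shows that $\{\bar u:u\in V_K^n\}$ has the same limit.

\emph{Step 3: $K$-means.} Let $l(x)$ be the index of the set $\Bc_l$ containing $x$. The map $u\mapsto\bar u$ is an isometry from the empirical $L^2$ space into $L^2(\nu)$. The basis used by the algorithm is therefore close to an orthonormal basis of the span of the $\one_{\Bc_l}$. So there are orthogonal vectors $c_1,\dots,c_K\in\R^K$, depending on $n$, with $\|c_l\|^2=1/\nu(\Bc_l)$ and
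\[
\int\|y(\Psi x)-c_{l(x)}\|^2\,d\nu(x)\longrightarrow0,
\]
where $y(x_i)=y_i$. The sets $\Bc_l$ are open and have full total measure, so $l(\Psi x)=l(x)$ outside a set of measure $o(1)$. Thus $\frac1n\sum_i\|y_i-c_{l(x_i)}\|^2\to0$, and each $\Bc_l$ holds a fraction $\nu(\Bc_l)+o(1)$ of the sample.

The optimal $K$-means cost per point therefore tends to zero. If the algorithm assigns $x_i$ to the center $\hat c(i)$, then $\frac1n\sum_i\|\hat c(i)-c_{l(x_i)}\|^2\to0$. Hence each $c_l$ is within $o(1)$ of a center. The $c_l$ are at mutual distance at least $\sqrt2$, so this matches them bijectively with the centers. Each mislabeled point contributes at least $1$ to the last sum, so there are $o(n)$ such points.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusion}

Under strong density weighting, Fermat spectral clustering is governed by the single ratio $\theta=\lim j/q$. A mode is detected when the diffusion needs longer to escape from it than to move through the sparsest part of the data, and this happens when $d_i<\theta b_i$. A large exponent removes the influence of geometry on this comparison, but only the normalization can bring $\theta$ close to one.

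Several questions remain. Our clustering results are asymptotic, and we have not quantified how large $q$ must be for a given geometry. We have not treated the critical case $E_{(K)}=0$, fixed normalizations $s\le1-2/m$, or manifolds with boundary. It would also be interesting to pass the limit in Theorem \ref{thm:sharp} by discarding small components of the graph, which should connect the present theory to the case $p=\infty$.

\appendix

\section{Percolation Estimates: Proof of Proposition \ref{prop:perc}}\label{app:perc}

Linearizing the cost of long hops and comparing two consecutive scales are ideas of \citet{HN01}. For concentration we use the modified logarithmic Sobolev inequality of \citet{Wu00}, rewritten by the Mecke formula as in \citet{BP16}. It states that every bounded measurable functional $F$ of a Poisson process $\Pc$ satisfies
\begin{equation}\label{eq:wu}
\Ex[Fe^F]-\Ex[e^F]\log\Ex[e^F]\le\Ex\Big[e^F\sum_{v\in\Pc}\varphi\big(F(\Pc\setminus v)-F(\Pc)\big)\Big],
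\end{equation}
where $\varphi(t)=e^t-1-t$. Constants in this appendix depend only on $m$.

\medskip\noindent\emph{Step 1: truncation.} For $w\ge1$, let $\phi(t)=\min\{t^p,w^{p-1}t\}$, and let $T_w\le T$ be the passage time in which a hop of length $t$ costs $\phi(t)$. The function $\phi$ is increasing and satisfies $\phi(t)\ge w^{p-1}t-w^p$ and $\phi(2t)\le2^p\phi(t)$. Deleting a vertex between hops of lengths $t$ and $t'$ therefore raises the cost of a path by at most
\begin{equation}\label{eq:delete}
\min\big\{2w^p,\ 2^p(\phi(t)+\phi(t'))\big\}.
\end{equation}
Hence $T_w(x,z)\le T_w(x,y)+T_w(y,z)+2w^p$. Since $T_w(x,y)\le w^{p-1}\|x-y\|$, it follows that
\begin{equation}\label{eq:lip}
|T_w(0,y)-T_w(0,y')|\le3w^p\qquad\text{if }\|y-y'\|\le w .
\end{equation}

Choose $\kappa\in(0,1/2]$ with $\kappa^m\int_{\R^m}e^{2-\|u\|}du\le1/2$. Consider self-avoiding paths that start at $0$ and then visit $k\ge1$ Poisson points, and write $\ell$ for the Euclidean length of such a path. By the Mecke formula, the sum of $e^{2k-\ell/\kappa}$ over all these paths has expectation at most $\sum_{k\ge1}2^{-k}=1$. With probability at least $1-e^{-t}$, all of them thus satisfy $2k\le\ell/\kappa+t$.

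For $p\ge2$ we have $\phi(u)\ge\kappa^p(2u/\kappa-2)$. On the event above, allowing one last hop to an arbitrary endpoint, every self-avoiding path from $0$ of length $\ell$ has
\begin{equation}\label{eq:length}
\text{$\phi$-cost}\ \ge\ \kappa^p(\ell/\kappa-t-2).
\end{equation}
This shows that minimizing paths exist almost surely, and that $\mu_p\ge\kappa^{p-1}$.

\medskip\noindent\emph{Step 2: concentration.} Fix $y$ and let $F=T_w(0,y)$. The increments $F(\Pc\setminus v)-F(\Pc)$ are nonnegative, and vanish unless $v$ lies on a chosen minimizing path. By \eqref{eq:delete}, each is at most $2w^p$ and their sum is at most $2^{p+1}F$. The sum of their squares is therefore at most $aF$, where $a=2^{p+2}w^p$.

Let $\psi(u)=\log\Ex e^{uF}$. For $|u|\le1/(2a)$, apply \eqref{eq:wu} to $uF$ and use $\varphi(t)\le t^2$ on $[-1,1]$. This gives $u\psi'-\psi\le au^2\psi'$, that is, $(\psi/u)'\le a\psi'$. Integrating from $0$ gives $\psi(u)\le u\,\Ex F/(1-au)$ for either sign of $u$. Hence $\psi(u)-u\Ex F\le2au^2\Ex F$, and Chernoff's bound yields
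\[
\Prob\big(|F-\Ex F|>\sqrt{8at\,\Ex F}+4at\big)\le2e^{-t}.
\]
Outside this event, $|\sqrt F-\sqrt{\Ex F}|\le C\sqrt{at}$.

\medskip\noindent\emph{Step 3: removing the truncation.} For $L\ge n$ and a large constant $C_1$, put
\[
w=w_L=(C_1\log L)^{1/m},\qquad Q_L=2^pw^p\log L,\qquad g_L(R)=\Ex\,T_w(0,Re_1).
\]
We claim that there is an event $\mathcal G_L$ of probability at least $1-L^{-4}$ on which, for all $\|y\|\le2L$, the minimizers for $T_w(0,y)$ have hops of length at most $w$, and
\begin{equation}\label{eq:good}
T(0,y)=T_w(0,y),\qquad\Big|\sqrt{T(0,y)}-\sqrt{g_L(\|y\|)}\Big|\le C\sqrt{Q_L}.
\end{equation}
The inequality for $T_w$ follows from Step 2 with $t=C\log L$, a union bound over $\mathbb Z^m\cap B(0,3L)$, and \eqref{eq:lip}.

Since $p\le\log L/\log\log L$ and $m\ge2$, we have $(w/\kappa)^p\le L^{2/3}$ for large $n$. By \eqref{eq:length} with $t=5\log L$, the minimizers stay in $B(0,L^2)$. If $C_1$ is large, then with probability at least $1-L^{-5}$ every ball of radius $w/20$ centered in $B(0,L^2)$ contains a Poisson point.

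Suppose a minimizer has a hop of length $u>w$. Divide it into equal pieces of length between $w/5$ and $w/4$, and move each interior division point to a Poisson point within distance $w/20$. The new hops have length at most $0.35\,w$ and total length at most $1.5\,u$. Their cost is at most $1.5\,(0.35\,w)^{p-1}u<\phi(u)$, a contradiction. This proves the claim.

\medskip\noindent\emph{Step 4: doubling.} Let $0<R\le L$ and $y=2Re_1$. Step 1 gives $g_L(2R)\le2g_L(R)+2w^p$. For the reverse bound, take a configuration in both $\mathcal G_L$ and its translate centered at $y$. Follow a minimizing path from $0$ to its last vertex $v$ before it first leaves the open ball $B(0,R)$. Define $v'$ in the same way, starting from $y$. The two pieces lie in disjoint balls, so $T(0,y)\ge T(0,v)+T(y,v')$. Moreover $\|v\|$ and $\|v'-y\|$ lie in $[R-w,R]$. Using \eqref{eq:good} and \eqref{eq:lip}, we conclude that
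\[
\Big|\sqrt{g_L(2R)}-\sqrt{2g_L(R)}\Big|\le C\sqrt{Q_L}.
\]
A configuration in $\mathcal G_L\cap\mathcal G_{2L}$ shows in addition that $|\sqrt{g_{2L}(2R)}-\sqrt{g_L(2R)}|\le C\sqrt{Q_{2L}}$.

Now fix $0<R\le n$ and set $G_k=2^{-k}g_{2^kn}(2^kR)$. For large $n$,
\[
\frac{Q_{2^kn}}{Q_n}=\Big(1+\frac{k\log2}{\log n}\Big)^{p/m+1}\le2^{k/2}.
\]
Hence $|\sqrt{G_{k+1}}-\sqrt{G_k}|\le C2^{-k/4}\sqrt{Q_n}$. By \eqref{eq:good} and the definition of $\mu_p$, we have $G_k\to\mu_pR$. Summing over $k$ gives
\[
\Big|\sqrt{g_n(R)}-\sqrt{\mu_pR}\Big|\le C\sqrt{Q_n}.
\]
Together with \eqref{eq:good} for $L=n$, this is the stated estimate. Finally, take $R=n$. Since $g_n(n)\le w_n^{p-1}n$ and $Q_n=o(n)$, we obtain $\mu_p\le4w_n^{p-1}$. \qed

\section{Almost Harmonic Functions: Proof of Lemma \ref{lem:harmonic}}\label{app:harmonic}

Let $\Delta$ be the Laplace--Beltrami operator, and put
\[
\Ac=q^{-1}\Delta+\nabla U\cdot\nabla=-q^{-1}e^{-\alpha U}\Hc .
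\]
Throughout, $v=g-a$ for a constant $a\in[0,1]$, so that $|v|\le1$ and $|\Ac v|\le e^{qE}$. We use two tools. First, for a Lipschitz function $\chi$ with values in $[0,1]$, integration by parts gives
\begin{equation}\label{eq:cacc}
\En(\chi v)\le\int|\nabla\chi|^2v^2e^{qU}+e^{qE}\int\chi^2e^{jU}.
\end{equation}
Second, we have a barrier estimate.

\begin{lem}\label{lem:barrier}
Let $\Omega\subset\M$ be a fixed open set. Let $V$ be smooth near $\overline\Omega$, with $\nabla V\cdot\nabla U>|\nabla V|^2$ on $\overline\Omega$. For large $n$, if $|v|\le e^{-qV}+\gamma$ on $\partial\Omega$, then $|v|\le e^{-qV}+\gamma+Ce^{qE}$ in $\Omega$.
\end{lem}

\begin{proof}
For large $q$ we have $\Ac V\ge c>0$ and
\[
\Ac e^{-qV}=e^{-qV}\big(q|\nabla V|^2-q\nabla V\cdot\nabla U-\Delta V\big)\le0 .
\]
Compare $\pm v$ with $e^{-qV}+\gamma+c^{-1}e^{qE}(\max_{\overline\Omega}V-V)$ by the maximum principle.
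\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:harmonic}(a)]
Let $b=U(z)$, and let $\mathcal N_t$ be the component of $\{U>b-t\}$ containing $z$. For $t\le t_0$ with $t_0$ small, this is a smooth ball whose closure contains no other critical point. Apply \eqref{eq:cacc} with $\chi$ supported in $\mathcal N_{t_0}$ and equal to $1$ on $\mathcal N_{t_0/2}$. Since $j\le q$ and $E<0$, we get $\En(\chi g)\le e^{q(b-2c_1)}$ for some $c_1>0$.

Fix $t\le\min\{c_1,t_0/2\}$, and let $a$ be the mean of $g$ on $\mathcal N_t$. The Poincar\'e inequality gives $\|g-a\|_{L^2(\mathcal N_t)}^2\le Ce^{-c_1q}$. After rescaling distances by $q$, the operator $q^{-1}\Ac$ is uniformly elliptic with bounded coefficients. The local boundedness estimate \citep[Theorem 8.17]{GT01} therefore gives
\[
|v(x)|\le Cq^{m/2}\|v\|_{L^2(B(x,1/q))}+C\|\Ac v\|_\infty .
\]
It follows that $|g-g(z)|\le e^{-cq}$ on $\overline{\mathcal N_{t/2}}$.

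For $x\ne z$ in the basin, let $\mathsf t(x)$ be the signed time at which the flow from $x$ crosses $\partial\mathcal N_{t/2}$. This function is smooth, and $\nabla U\cdot\nabla\mathsf t=-1$. Choose $t_1>0$ with $\mathsf t\le t_1$ on $F\setminus\{z\}$. The set $\Omega=\{0<\mathsf t<t_1+1\}$ has compact closure in the punctured basin. For small $\kappa>0$, the function $V=\kappa(t_1+1-\mathsf t)$ satisfies the hypothesis of Lemma \ref{lem:barrier}. Apply that lemma with $v=g-g(z)$ and $\gamma=e^{-cq}$, noting that $V=0$ on the outer boundary. Since $V\ge\kappa$ on $F\cap\Omega$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:harmonic}(b)]
Write $d=d_i$, $\sigma=\sigma_i$, and $\Cc=\Cc_i$. Let $z'\in\Cc$ and $z''\notin\Cc$, and put $v=g-g(z'')$ and $Y=\{U\ge d\}\setminus\overline\Cc$. Since $\sigma$ is the only critical point at level $d$, we have $\overline Y=Y\cup\{\sigma\}$.

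A trajectory that starts in $Y$ close to $\sigma$ cannot converge to $\sigma$ or enter $\Cc$. As $\sigma$ is hyperbolic, it follows the ascending trajectory that leads to $z''$. We can thus choose a small open ball $O$ around $\sigma$, with no other critical point in its closure, such that $\overline O\cap Y$ lies in the basin of $z''$.

Choose a smooth cutoff $\zeta$ that equals $1$ near $\overline\Cc$ and whose support avoids the compact set $Y\setminus O$. The sets $\partial O\cap Y$ and $\supp\nabla\zeta\cap\{U\ge d\}$ are compact subsets of the basin of $z''$. Apply part (a) to a compact neighborhood of their union. This gives $c_2\in(0,|E|)$ such that, for all small $\eta>0$ and large $n$,
\begin{equation}\label{eq:small}
|v|\le e^{-c_2q}\quad\text{on }\partial O\cap Y\text{ and on }\supp\nabla\zeta\cap\{U\ge d-\eta\}.
\end{equation}
Fix such an $\eta$ with $\eta\le c_2/2$ and $d+2\eta<\min\{b_i,U(z'')\}$.

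Apply Lemma \ref{lem:barrier} on $\Omega=O\cap Y\cap\{U>d+\eta/4\}$, with $V=\frac34(U-d-\eta/4)$. It gives $|v|\le e^{-qV}+Ce^{-c_2q}$ in $\Omega$. Consequently
\begin{equation}\label{eq:neck}
v^2e^{qU}\le Ce^{qd-q\eta/8}\quad\text{on }O\cap Y\cap\{d+\eta\le U\le d+2\eta\}.
\end{equation}
Define $\chi=1$ on $\Cc$, and $\chi=\zeta\min\{1,(2-(U-d)/\eta)_+\}$ elsewhere. This function is Lipschitz. Almost everywhere that $\nabla\chi\ne0$, we have $U\le d+2\eta$, and one of three things holds: $U<d-\eta$, or \eqref{eq:small} applies, or \eqref{eq:neck} applies. In each case $v^2e^{qU}\le Ce^{qd-q\eta/8}$. Also $U\le b_i$ on the support of $\chi$. Since $E<E_i=d-\theta b_i$, inequality \eqref{eq:cacc} gives
\[
\En(\chi v)\le Ce^{qd-q\eta/8}+Ce^{qE+jb_i}\le e^{qd-c_3q}
\]
for some $c_3>0$ and large $n$.

The two ascending trajectories from $\sigma$ join $z'$ to $z''$ within $\{U\ge d\}$. The function $\chi v$ equals $v$ near $z'$ and vanishes near $z''$. Apply \eqref{eq:chain} to $\chi v$, with a radius much smaller than $c_3$. This shows that the average of $v$ over a small fixed ball around $z'$ tends to zero. By part (a), $v(z')\to0$.
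\end{proof}

\end{document}
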